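# THE COST OF SHARP DECAY IN DUPLICATE-INSENSITIVE SKETCHES FOR SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the size of a mergeable, duplicate-insensitive sketch for the time-decayed sum depends on the shape of the decay function. Let weights, times and identifiers be at most $N$, let $\epsilon\ge 1/N$ be the relative error and $\delta$ the failure probability per query, and put $\kappa=\epsilon^{-2}\log(1/\delta)$. Earlier sketches for general decay use $O(\kappa\log^2N)$ bits. We assign each decay function a *sharpness* $b$ between $1$ and $\log N$, the reciprocal of a relative Hölder exponent, and show that $O(b\kappa\log N)$ bits suffice. One sketch serves all decomposable functions of sharpness at most $b$, with the function chosen at query time. Convex functions have sharpness $1$, so all of them together cost $O(\kappa\log N)$ bits. The bound also holds for any fixed non-decomposable function whose nonzero values lie in a polynomial range. For small enough $\epsilon$ and $\delta$ with $\kappa\le N^{1/4}$, we prove a matching lower bound for each sharpness class, and for polynomial and linear decay individually.

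**Key words.** sensor network, data streams, time decay, duplicates, mergeable sketches, space complexity

## 1. Introduction.

When sensor data travels to a base station along many paths, an observation may arrive late and may arrive many times. A summary used in such a network should depend only on the set of observations it has absorbed [21]. Cormode, Tirthapura and Xu [10] showed that such a summary can also discount observations by age. Their sketch keeps samples at $O(\log N)$ levels and records when each sampled item expires. It handles any integral decay function fixed in advance. By a reduction to sliding windows, it also handles any decomposable function named at query time.

That sketch has the same worst-case size for every decay function. One factor of $\log N$ counts the levels, and another pays for writing down a time with each sample. For a sliding window a $\log^2N$ cost is unavoidable [11], since a single clock tick can remove almost all the weight. Many decay functions have no such edge. This suggests a question: *which decay functions really need to pay for timestamps, and how much do they pay?*

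We answer it for the decayed sum, in terms of how abruptly the function can fall. Under convex decay, the time information costs a constant number of bits per sample on average. Under a decay that vanishes like a $b$th root, it costs $\Theta(b)$ bits.

**1.1. Problem Formulation.** We use the model of [10]. Let $N=2^q$; logarithms are binary unless written $\ln$. An observation is a tuple $e=(v,w,t,id)$ whose weight $w$, timestamp $t$ and identifier $id$ lie in $\{1,\dots,N\}$. The value $v$ plays no role here. Observations arrive in any order and may be repeated. Copies agree in every field, and different observations have different identifiers. Let $D$ be the set of distinct observations.

A *decay function* $f(w,x)\ge0$ is nonincreasing in the age $x\in\{0,\dots,N\}$. It is *decomposable* if $f(w,x)=w\,g(x)$. A query names a time $c\le N$ that is no earlier than any timestamp in $D$, and asks for
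$$V=\sum_{(v,w,t,id)\in D}f(w,c-t).$$
For each fixed stream and query, the answer must lie within $\epsilon V$ of $V$ with probability at least $1-\delta$. Throughout, $1/N\le\epsilon\le1/2$, $0<\delta\le1/2$, and $\kappa=\epsilon^{-2}\log(1/\delta)$.

A sketch is *mergeable* if sketches of two possibly overlapping streams, built with the same random seed, can be combined into a sketch of their union. The sketches we construct are functions of $D$ and the seed alone, so they are insensitive to order and to duplicates. Our size bounds are worst case and include the seed.

**1.2. Sharpness.**

DEFINITION 1.1. *Let $b\ge1$ be an integer. A nonincreasing function $g\ge0$ has* sharpness at most $b$ *if, for all integers $1\le d\le x<x+\tau\le N$,*
$$g(x)-g(x+\tau)\le 2\,(\tau/d)^{1/b}\,g(x-d).\tag{1.1}$$
*A decay function $f$ has sharpness at most $b$ if every $f(w,\cdot)$ does.*

Informally, each further bit of accuracy in the weight needs at most $b$ further bits of the timestamp. Here are some examples, with $z_+=\max\{z,0\}$.

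- Every decay function has sharpness at most $\log N$, because $(\tau/d)^{1/\log N}\ge1/2$. We therefore assume $b\le\log N$.
- Every convex $g$ has sharpness $1$, because $(g(x)-g(x+\tau))/\tau\le(g(x-d)-g(x))/d$. This covers exponential, polynomial and linear decay, and the non-decomposable function $f(w,x)=(w-x)_+$.
- The function $(W-x)_+^{1/b}$ has sharpness at most $b$. Its drop is at most $\tau^{1/b}$, and $g(x)>0$ implies $g(x-d)\ge d^{1/b}$.
- The window with a linear fade-out, $\min\{1,2^b(1-x/W)_+\}$, has sharpness at most $b$. Its drop is at most $\min\{1,2^b\tau/d\}\,g(x-d)$.
- The sliding window $\mathbf 1[x\le W]$, for an integer $2\le W<N$, has sharpness exactly $\lceil\log W\rceil$.

**1.3. Contribution.** We prove three results.

1. Suppose $f$ is fixed in advance, has sharpness at most $b$, and has its nonzero values between $N^{-O(1)}$ and $N^{O(1)}$. Then a mergeable sketch of $O(b\kappa\log N)$ bits estimates the decayed sum (Theorem 3.7). The function need not be decomposable or integral.
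2. A single mergeable sketch of $O(b\kappa\log N)$ bits serves every decomposable function of sharpness at most $b$, with the function supplied at query time and no condition on its range (Theorem 4.4). In particular, $O(\kappa\log N)$ bits serve all convex decomposable functions.
3. Suppose $\epsilon$ is below a constant, $\delta\le1/8$ and $\kappa\le N^{1/4}$. For $b\le\frac14\log N$, the single function $(N/2-x)_+^{1/b}$ forces every mergeable sketch to use $\Omega(b\kappa\log N)$ bits. Polynomial decay with a fixed exponent, and linear decay, need $\Omega(\kappa\log N)$ bits even on one asynchronous stream with duplicates (Theorem 5.3).

In this range of parameters, the optimal size for the class of sharpness $b$ is thus $\Theta(b\kappa\log N)$ for every $b$. Individual functions in a class can be cheaper. Unlike the sketch of [10], ours stores no values, so it does not answer quantile queries or predicates chosen at query time.

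**Outline of the Paper.** Section 2 reviews earlier work. Section 3 treats a fixed decay function, and Section 4 treats decomposable functions chosen at query time. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Work.

The sketch of [10] stores $O(\kappa\log N)$ observations of $\Theta(\log N)$ bits each. Randomized waves [14], Sliding HyperLogLog [5] and all-distances sketches [7] likewise store a position, time or distance with each of their entries. To our knowledge, $O(\kappa\log^2N)$ bits is the best published worst-case bound for a mergeable duplicate-insensitive sketch under polynomial or linear decay. Exponential decay is special: it reduces to static weights [9], so one level of samples is enough.

For distinct elements over a window of a single in-order stream, Braverman, Grigorescu, Lang, Woodruff and Zhou [4] use $O(\epsilon^{-2}\log N\log\frac1\epsilon\log\log N+\epsilon^{-1}\log^2N)$ bits at constant $\delta$. They also prove a lower bound of $\Omega(\epsilon^{-2}\log N+\epsilon^{-1}\log^2N)$. For constant $\epsilon$ and $\delta$, our bound for convex decay is therefore out of reach of any sketch that answers window queries. Blank et al. [3] study counting with arbitrary expiry times. Recently, Ferreira et al. [13] gave a mergeable priority sample with quantized ages that can be queried with many kernels. Its variance bound depends on the stream and on how well the kernel matches an exponential reference weight.

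Without duplicates and with in-order arrivals, Cohen and Strauss [8] showed that polynomial decay is cheaper than a window. Kopelowitz and Porat [20] reduced its cost to $O(\log N)$ bits for constant $\epsilon$. The idea that slowly varying decay tolerates coarse time information comes from this work. For polynomial decay alone, we expect that it could be combined with distinct counting to come within factors of $\log(1/\epsilon)$ and $\log\log N$ of our bound. It does not apply directly to linear decay, where a small relative change in age can remove all the weight.

We use several known tools. Exponential ranks turn sums into maxima [6], and averaging logarithms of maxima is the LogLog estimator [12]. Limited independence is handled by inclusion–exclusion, as in [18]. Combining many coarse estimates with a few fine ones is multilevel Monte Carlo [15, 17]. Our lower bound uses geometrically growing scales [4, 11], an information-theoretic direct sum [2], and strong data processing [1], in the way it is applied to correlation estimation in [16]. It also uses a distribution-dependent Pinsker inequality [22]. Related lower bounds for undecayed distinct counting appear in [19, 23]. The new ingredients are the notion of sharpness and two rounding schemes for times, which commute with merging and can be encoded in few bits.

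## 3. Sums over a Fixed Decay Function.

In this section $f$ is fixed, has sharpness at most $b$, and has its nonzero values between $N^{-O(1)}$ and $N^{O(1)}$.

**3.1. High-level description.** Divide the decayed weight of each observation by an exponential random variable obtained by hashing its identifier. The largest quotient is distributed as $V$ divided by an exponential variable, and duplicates do not affect it. It is therefore enough to maintain about $\kappa$ such decayed maxima.

A decayed maximum is described by the times at which it falls below a sequence of levels. These are the expiry times of [10]. We replace each expiry time by the *roundest* integer before the next expiry, meaning the one divisible by the highest power of two. If that integer is not very round, then the weight is falling quickly there. By (1.1), the higher levels must then have expired shortly before. So a time that needs many digits shares most of them with its neighbors, and the whole sequence compresses.

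Rounding biases the estimate, and keeping all the maxima to accuracy $\epsilon$ would be too expensive. We keep most of them coarsely and use a few finer ones to measure the bias. The deterministic part of this plan is captured by the following definition.

DEFINITION 3.1. *Let $\eta=2^{-i}$ with $2\le i=O(\log N)$. Let $\mu$ give each identifier a multiplier between $N^{-O(1)}$ and $N^{O(1)}$. The* decayed maximum *is*
$$Z=\max_{(v,w,t,id)\in D}\mu(id)\,f(w,c-t),$$
*or $0$ if $D$ is empty. An $\eta$-*summary *is a deterministic mergeable summary, depending only on $D$ and $\mu$, that occupies $O(2^i\,i\,b\log N)$ bits and answers every query with a value $\tilde Z$ satisfying $(1-2\eta)Z\le\tilde Z\le Z$.*

**3.2. Formal Description.** For an observation $e$, put $F_e(c)=\mu(id)f(w,c-t)$ for $t\le c\le N$. After rescaling by a fixed factor, all nonzero values of all the $F_e$ lie in $[1,2^L]$ for an integer $L=O(\log N)$.

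Let $1=y_0<y_1<\dots<y_n=2^{L+1}$ be the numbers in $[1,2^{L+1}]$ of the form $2^r(1+j\eta)$, with integers $r\ge0$ and $0\le j<2^i$. Put $y_{-1}=1-\eta/2$. Then $n=O(2^i\log N)$ and
$$\eta y_m/2\le y_m-y_{m-1}\le\eta y_{m-1}.\tag{3.1}$$

Let $X_e(m)$ be the last time $c\in[t,N]$ with $F_e(c)\ge y_m$, or $t-1$ if there is none. For $c\in[t,N]$ we then have $F_e(c)\ge y_m$ if and only if $c\le X_e(m)$. For $1\le x\le N$, let $2^{\nu(x)}$ be the largest power of two dividing $x$, and set $\nu(0)=q$.

The summary is a sequence of registers $x_0,\dots,x_n$, initially zero, updated by Algorithm 1. Two summaries are merged by taking the coordinatewise maximum.

```
Algorithm 1: ProcessItem(e)
1  for 0 ≤ m ≤ n do
2      x_m(e) ← the integer in [X_e(m), X_e(m−1)] with the largest ν
                (the smaller one in case of a tie)
3      x_m ← max{x_m, x_m(e)}
```

To answer a query at time $c$, find the largest $m$ with $x_m\ge c$ and return $\tilde Z=y_{m-1}$. If there is no such $m$, return $0$.

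LEMMA 3.2. *The answer satisfies $(1-2\eta)Z\le\tilde Z\le Z$.*

*Proof.* If $x_m(e)\ge c$, then $X_e(m-1)\ge c$, so $F_e(c)\ge y_{m-1}$. Hence $\tilde Z\le Z$. If $Z>0$, choose $m$ with $y_m\le Z<y_{m+1}$. The observation $e$ attaining $Z$ has $x_m(e)\ge X_e(m)\ge c$. By (3.1), $\tilde Z\ge y_{m-1}\ge Z/(1+\eta)^2\ge(1-2\eta)Z$. □

**3.3. Encoding of Expiry Times.** Written out directly, the registers take $\Theta(n\log N)$ bits. The following property lets us do better.

DEFINITION 3.3. *Let $\beta\ge1$ be an integer. A sequence of integers $N\ge x_0\ge x_1\ge\dots\ge x_n\ge0$ is $\beta$-*tame *if*
$$x_m-x_{m'}\le 2^{\nu(x_m)+\beta(m'-m)}\qquad\text{for all } m<m'.$$

LEMMA 3.4. *The coordinatewise maximum of $\beta$-tame sequences is $\beta$-tame. A $\beta$-tame sequence can be encoded in $O(n\beta+\log N)$ bits.*

*Proof.* For the first claim, fix $m<m'$ and take a sequence that attains the maximum at $m$. Its entry at $m'$ is at most the maximum at $m'$, so its inequality implies the required one.

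For the second claim, define $J_0=\nu(x_0)$ and $J_{m+1}=\min\{\nu(x_{m+1}),J_m+\beta\}$. Each $J_m$ equals $\nu(x_l)+\beta(m-l)$ for some $l\le m$. Therefore
$$0\le x_m-x_{m+1}\le x_l-x_{m+1}\le2^{J_m+\beta}.$$
Also, $x_{m+1}$ is a multiple of $2^{J_{m+1}}$. Put $z_m=J_m+\beta-J_{m+1}\ge0$. Given $x_m$, $J_m$ and $z_m$, there are at most $2^{z_m}+1$ candidates for $x_{m+1}$.

We write $x_0$ in full. Then, for each $m$, we write $z_m$ in unary and the index of the correct candidate, using $2(z_m+1)$ bits. The sum telescopes: $\sum_m z_m=n\beta+J_0-J_n\le n\beta+q$. □

Both encoding and decoding proceed from left to right. Updates and merges can therefore be carried out in one pass over the encoded strings.

LEMMA 3.5. *The registers form a $b(i+5)$-tame sequence. Hence Algorithm 1 maintains an $\eta$-summary.*

*Proof.* By Lemma 3.4 it suffices to consider one observation $e$. Its sequence is nonincreasing, since $x_{m+1}(e)\le X_e(m)\le x_m(e)$.

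Fix $m<m'$ and let $j=\nu(x_m(e))$. If $j=q$, the required inequality is trivial, so assume $j<q$. Write
$$x=X_e(m),\qquad x^+=X_e(m-1),\qquad \tau=x^+-x+1,\qquad d=x-X_e(m')-1.$$
The interval $[x,x^+]$ contains no multiple of $2^{j+1}$. Thus $\tau<2^{j+1}$ and $x^+<N$. Moreover,
$$x_m(e)-x_{m'}(e)\le x^+-X_e(m')=\tau+d.$$

Suppose $d\ge1$. Then the times $x-d$, $x$ and $x+\tau$ all lie in $[t,N]$, and
$$F_e(x-d)<y_{m'},\qquad F_e(x)\ge y_m,\qquad F_e(x+\tau)<y_{m-1}.$$
By (1.1) and (3.1),
$$\eta y_m/2\le2(\tau/d)^{1/b}\,y_{m'}\le2(\tau/d)^{1/b}\,2^{m'-m}y_m.$$
So $d\le\tau\,2^{b(i+2+m'-m)}$, and this also holds when $d\le0$. It follows that
$$\tau+d\le2^{\,j+2+b(i+2+m'-m)}\le2^{\,j+b(i+5)(m'-m)}.$$
The size bound now follows from Lemma 3.4, and the accuracy from Lemma 3.2. □

**3.4. Computing the Decayed Sum Using the Sketch.** This subsection uses only Definition 3.1. Let $C$ be a sufficiently large absolute constant, and set
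$$i^*=\lceil\log(C/\epsilon)\rceil,\qquad k_i=\lceil C\epsilon^{-2}2^{-3i/2}\rceil,\qquad s=\lceil C\log(1/\epsilon)\rceil.$$
Let $Q$ be the least power of two that is at least $CN/\epsilon^2$, and identify $\{0,\dots,Q-1\}$ with the field of order $Q$.

The seed is a pair $A,A'$ of independent uniformly random polynomials of degree less than $s$ over this field. For $1\le\rho\le k_2$, let $h_\rho=A+\rho A'$. Each $h_\rho$ is an $s$-wise independent hash function, and the functions $h_\rho$ are pairwise independent of one another. Define
$$\mu_\rho(id)=1\Big/\ln\frac{Q}{h_\rho(id)+1/2},$$
computed to relative precision $1/Q$. These multipliers lie between $N^{-O(1)}$ and $N^{O(1)}$.

For each $2\le i\le i^*$ and each $\rho\le k_i$, the sketch keeps a $2^{-i}$-summary with multipliers $\mu_\rho$. Let $Z_\rho$ be the exact decayed maximum for $\mu_\rho$, and let $\gamma$ be Euler's constant.

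LEMMA 3.6. *If $V>0$, then $|\mathsf E[\ln Z_\rho]-\ln V-\gamma|\le\epsilon/10$ and $\mathrm{Var}(\ln Z_\rho)\le9$.*

*Proof.* We first analyze a continuous version. Let $U_e=(h_\rho(id)+\xi_e)/Q$, where the $\xi_e$ are independent and uniform on $[0,1]$ and are used only in this proof. The variables $T_e=\ln(1/U_e)$ are $s$-wise independent standard exponentials. Put $\omega_e=f(w,c-t)$ and $Z^*=\max_e\omega_e/T_e$.

For $\lambda>0$, let $G(\lambda)=\Pr[Z^*\le V/\lambda]$. This is the probability that none of the events $\mathcal A_e=\{T_e<\lambda\omega_e/V\}$ occurs. Their probabilities $p_e=1-\exp(-\lambda\omega_e/V)$ satisfy $\sum p_e\le\lambda$ and $\prod(1-p_e)=e^{-\lambda}$. We claim that
$$1-G(\lambda)\le\lambda,\qquad G(\lambda)\le1/\lambda,\qquad|G(\lambda)-e^{-\lambda}|\le\lambda^s/s!.\tag{3.2}$$

The first inequality is the union bound. For the second, the sum $\sum_e\mathbf 1[\mathcal A_e]/(1-p_e)$ has both mean and variance equal to $\sum_e p_e/(1-p_e)\ge\lambda$. By Chebyshev's inequality it vanishes with probability at most $1/\lambda$.

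For the third, consider the inclusion–exclusion sums truncated after orders $s-1$ and $s$. They are the same as under full independence. By the Bonferroni inequalities, both $G(\lambda)$ and $e^{-\lambda}$ lie between them, and they differ by at most $(\sum p_e)^s/s!$.

The first two inequalities give $\Pr[|\ln(Z^*/V)|>y]\le2e^{-y}$, so $\mathsf E[\ln^2(Z^*/V)]\le4$. Since the logarithm of a standard exponential has mean $-\gamma$,
$$\mathsf E[\ln Z^*]-\ln V-\gamma=\int_0^\infty\big(e^{-\lambda}-G(\lambda)\big)\frac{d\lambda}{\lambda}.$$
Put $\lambda_0=s/e^2\ge1$ and $\zeta=2e^{-\lambda_0}$. By (3.2) and $s!\ge(s/e)^s$, the range $\lambda\le\lambda_0$ contributes at most $e^{-s}$ in absolute value, and $G(\lambda_0)\le\zeta$. For $\lambda\ge\lambda_0$, both $G(\lambda)$ and $e^{-\lambda}$ lie in $[0,\min\{\zeta,1/\lambda\}]$. That range contributes at most $\zeta(1+\ln(1/\zeta))$. The total is at most $\epsilon/20$ for large $C$.

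It remains to compare $Z_\rho$ with $Z^*$. We have $|\ln Z_\rho-\ln Z^*|\le\max_e|\ln(\mu_\rho(id)T_e)|$. The function $\phi(u)=\ln\ln(1/u)$ satisfies $|\phi'(u)|\le2/\min\{u,1-u\}$. Divide $[0,1]$ into $Q$ equal cells. On the $j$th cell from the nearer end, $j\ge1$, the mean square deviation of $\phi$ from its value at the midpoint is $O(1/j^2)$. For $j=1$ this holds because $\ln^2u$ is integrable at $0$.

Summing over the cells gives $\mathsf E[\ln^2(\mu_\rho(id)T_e)]=O(1/Q)$. Summing over at most $N$ identifiers gives
$$\mathsf E[(\ln Z_\rho-\ln Z^*)^2]=O(N/Q)\le(\epsilon/20)^2.$$
Both claims follow. □

```
Algorithm 2: DecayedSumQuery(c)
1  query every summary at time c; if the answers are 0, return 0
2  Y(ρ,i) ← ln of the answer of the 2^(−i)-summary with multipliers μ_ρ
3  Ŷ ← the average of Y(ρ,2) over ρ ≤ k_2
4  for 3 ≤ i ≤ i* do
5      Ŷ ← Ŷ + the average of Y(ρ,i) − Y(ρ,i−1) over ρ ≤ k_i
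6  return exp(Ŷ − γ)
```

Line 5 is well defined because $k_i\le k_{i-1}$.

THEOREM 3.7. *Let $f$ be a fixed decay function of sharpness at most $b$ whose nonzero values lie between $N^{-O(1)}$ and $N^{O(1)}$. There is a mergeable, order- and duplicate-insensitive sketch of $O(b\kappa\log N)$ bits that answers each query with a value $\hat V$ satisfying $\Pr[|\hat V-V|\le\epsilon V]\ge1-\delta$.*

*Proof.* If $V=0$, every summary returns $0$. Otherwise all answers are positive, and Definition 3.1 gives
$$\ln Z_\rho-4\cdot2^{-i}\le Y(\rho,i)\le\ln Z_\rho.$$
The $h_\rho$ are identically distributed, so the expectations in Algorithm 2 telescope to $\mathsf E[\hat Y]=\mathsf E[Y(1,i^*)]$. By Lemma 3.6, this is within $\epsilon/10+4\cdot2^{-i^*}\le\epsilon/5$ of $\ln V+\gamma$.

The terms of each average are pairwise independent. Each term in line 3 has standard deviation at most $4$. Each term in line 5 has absolute value at most $8\cdot2^{-i}$. By the triangle inequality, the standard deviation of $\hat Y$ is at most
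$$\frac4{\sqrt{k_2}}+\sum_{i\ge3}\frac{8\cdot2^{-i}}{\sqrt{k_i}}\le\frac{\epsilon}{\sqrt C}\Big(12+8\sum_{i\ge3}2^{-i/4}\Big)\le\frac{\epsilon}{10}.$$
By Chebyshev's inequality, $|\hat Y-\gamma-\ln V|\le2\epsilon/5$ with probability at least $3/4$. In that event $|\hat V-V|\le\epsilon V$.

The summaries occupy
$$O(b\log N)\sum_{i=2}^{i^*}k_i\,2^i\,i=O(b\log N)\sum_{i=2}^{i^*}\big(\epsilon^{-2}2^{-i/2}+2^i\big)\,i=O(b\,\epsilon^{-2}\log N)$$
bits. The seed takes $2s\log Q=O(\log(1/\epsilon)\log N)$ bits. The median of $O(\log(1/\delta))$ independent copies has the required failure probability. □

The sketch has $O(\kappa\log N)$ registers. Finding the expiry times by binary search, an update evaluates $f$ at most $O(\kappa\log^2N)$ times.

The proof also applies when an identifier recurs with different weights or timestamps. The sketch then estimates the sum, over identifiers, of the largest decayed weight of each. This covers decayed distinct counting in which a new occurrence refreshes an item.

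## 4. Decomposable Decay Functions Chosen at Query Time.

Expiry times depend on the decay function. We now build an $\eta$-summary that knows only $b$. It treats an observation as a pair $(t,a)$ with $a=\mu(id)\,w$, rescaled to lie in $[1,2^L]$. Given any $g$ of sharpness at most $b$, it must approximate $Z=\max a\,g(c-t)$.

By (1.1), a timestamp may be rounded coarsely when some other pair is much more recent, and the heavier that pair is, the coarser the rounding may be. We record such pairs in a short sequence called the *frame*. The frame only grows as data is added, so a rounding that was once allowed remains allowed. This is what makes exact merging possible.

**4.1. The Frame.** Put $B=2^b$, and call $r(a)=\lfloor\log a\rfloor$ the *class* of $a$. For a pair $(t,a)$ and an integer $\ell\ge0$, define
$$p_\ell=B^{(\ell-r(a))_+},\qquad u_\ell(t,a)=\big((\lfloor t/p_\ell\rfloor-1)\,p_\ell\big)_+ .$$
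The following properties are immediate:
$$t-u_\ell(t,a)<2p_\ell;\tag{4.1}$$
$$\text{if }u_\ell(t,a)>0,\text{ then }p_\ell\text{ divides }u_\ell(t,a)\text{ and }t-u_\ell(t,a)\ge p_\ell.\tag{4.2}$$
The frame is the sequence $u_\ell=\max u_\ell(t,a)$, where the maximum is over all pairs and is $0$ if there are none. It is nonincreasing in $\ell$ and is zero for $\ell\ge L+q$.

LEMMA 4.1. *The frame can be encoded in $O(b\log N)$ bits.*

*Proof.* Consider one pair and indices $\ell<\ell'$ with $u_\ell(t,a)>0$. By (4.1),
$$u_\ell(t,a)-u_{\ell'}(t,a)\le t-u_{\ell'}(t,a)<2p_\ell B^{\ell'-\ell}.$$
By (4.2), $p_\ell\le2^{\nu(u_\ell(t,a))}$. So the sequence of each pair is $(b+1)$-tame, and Lemma 3.4 applies. □

**4.2. Rounding Timestamps.** A *$j$-block* is an interval of integers $[kB^j,(k+1)B^j-1]$ with $k\ge0$. Every $0$-block is *safe* for every class. For $j\ge1$, a $j$-block is *safe for class $r$* if its right endpoint is at most $u_{j+r+i+2}$.

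Any two blocks are nested or disjoint. Hence the maximal safe blocks for class $r$ partition the nonnegative integers. Let $\pi_r(t)$ be the left endpoint of the one containing $t$.

We use the levels $y_0,\dots,y_n$ of Section 3.2 and write $r_m=r(y_m)$. Let $t_m$ be the latest timestamp of a pair with $a\ge y_m$. The summary consists of the frame and the rounded timestamps
$$\tilde t_m=\pi_{r_m}(t_m),$$
with $\tilde t_m=-\infty$ when there is no such pair. It depends only on the set of pairs. Its answer to a query is $\tilde Z=\max_m y_m\,g(c-\tilde t_m)$, taken over the finite $\tilde t_m$, or $0$ if there are none. An observation is inserted by merging with its own one-element summary.

```
Algorithm 3: MergeSummaries((u, t̃), (u′, t̃′))
1  for each ℓ do u_ℓ ← max{u_ℓ, u′_ℓ}
2  for each m do t̃_m ← π_{r_m}(max{t̃_m, t̃′_m})
       // π uses the new frame, and π(−∞) = −∞
```

LEMMA 4.2. *Algorithm 3 returns exactly the summary of the union. For every $g$ of sharpness at most $b$, the answer satisfies $(1-2\eta)Z\le\tilde Z\le Z$.*

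*Proof.* Line 1 computes the frame of the union. A block that was safe for either input remains safe, so the new partition is coarser than both old ones. Applying an old rounding followed by the new one is therefore the same as applying the new one alone. The new rounding is monotone, so it commutes with the maximum. This proves the first claim.

Since $\tilde t_m\le t_m$, we have $\tilde Z\le Z$. For the lower bound, let $(t,a)$ attain $Z$ and choose $m$ with $y_m\le a<y_{m+1}$. Then $t_m\ge t$, so (3.1) gives
$$y_m\,g(c-t_m)\ge(1-\eta)Z.$$
It remains to show that replacing $t_m$ by $\tilde t_m$ loses at most $\eta Z$.

We may assume $\tau=t_m-\tilde t_m>0$. Then $t_m$ lies in a maximal safe $j$-block with $j\ge1$, and $\tau<B^j$. For $\ell=j+r_m+i+2$ we have $u_\ell\ge t_m\ge1$. Let $(t',a')$ be a pair attaining $u_\ell$, and let $r'$ be its class. By (4.2),
$$d=t'-t_m\ge B^{(\ell-r')_+}\ge B^{\ell-r'}.$$
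Apply (1.1) at $x=c-t_m$, noting that $x-d=c-t'\ge0$. The loss is at most
$$2^{r_m+1}\cdot2\cdot2^{\,j-\ell+r'}\,g(c-t')=2^{\,r'-i}\,g(c-t')\le\eta\,a'g(c-t')\le\eta Z.\qquad\square$$

LEMMA 4.3. *Given the frame, the rounded timestamps can be encoded in $O(2^i\,i\,b\log N)$ bits.*

*Proof.* The finite entries form an initial segment, and we first write its length. For each finite entry, let the maximal safe block containing $t_m$ be a $j_m$-block, and put $\ell_m=j_m+r_m+i+2$. Since $j_m\le q$, we have $\ell_m=O(\log N)$.

We claim that $\ell_m$ is nondecreasing in $m$. Let $m'>m$, so that $t_{m'}\le t_m$ and $r_{m'}\ge r_m$. Put $j=\ell_m-r_{m'}-i-2\le j_m$. We must show that $j_{m'}\ge j$, which is clear if $j\le0$. If $j\ge1$, the $j$-block containing $t_{m'}$ ends no later than the $j_m$-block containing $t_m$. The latter ends at or before $u_{\ell_m}$. So the former is safe for class $r_{m'}$, and the claim follows. The sequence $\ell_m$ can therefore be written with unary differences in $O(n+\log N)$ bits.

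Now fix $m$ and write $j=j_m$ and $\ell=\ell_m$. The $(j+1)$-block containing $\tilde t_m$ is not safe, so
$$\tilde t_m>u_{\ell+1}-B^{j+1}.$$
The pair that defines $t_m$ has class at least $r_m$. By (4.1),
$$\tilde t_m\le t_m<u_{\ell+1}+2B^{\ell+1-r_m}=u_{\ell+1}+2B^{j+i+3}.$$
Since $\tilde t_m$ is a multiple of $B^j$, there are at most $3B^{i+3}$ candidates for it. Each of the $O(2^i\log N)$ entries thus costs $O(bi)$ bits. □

THEOREM 4.4. *For each $b$ there is a mergeable, order- and duplicate-insensitive sketch of $O(b\kappa\log N)$ bits with the following property. Given at query time any decomposable decay function of sharpness at most $b$, chosen independently of the seed, it returns $\hat V$ with $\Pr[|\hat V-V|\le\epsilon V]\ge1-\delta$.*

*Proof.* By Lemmas 4.1–4.3, the structure above is an $\eta$-summary for all these functions at once. Use it in the construction of Section 3.4. The proofs of Lemma 3.6 and Theorem 3.7 apply unchanged, since they use only Definition 3.1. □

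## 5. Lower Bounds.

We work in a model that includes all mergeable sketches. In a *$P$-sensor protocol*, each of $P$ sensors holds a set of observations and sends one message to a base station. The base station is then given $c$ and estimates the decayed sum over the union of the sets, with parameters $\epsilon$ and $\delta$. All parties share a random string $R$, which is free and which we may assume contains all their randomness. In this section, information $I$ and divergence $\mathrm{KL}$ are measured in nats.

**5.1. A Testing Problem.** Let $P\ge2$ and $0<\theta\le1/2$, and let $X$ be a random binary matrix with $K$ rows and columns $X_1,\dots,X_P$.

- Under $\mathcal P_0$, the entries are independent and equal $1$ with probability $p=1/P$.
- Under $\mathcal P_1$, we draw from $\mathcal P_0$ and then replace each row, independently with probability $\theta$, by a uniformly random unit vector.

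Each single column has the same law under both distributions.

LEMMA 5.1. *Let $M_k$ be computed from $X_k$ and private randomness, for $1\le k\le P$. Let $\mathcal M_z$ be the law of $(M_1,\dots,M_P)$ under $\mathcal P_z$. Then*
$$\mathrm{KL}(\mathcal M_1\|\mathcal M_0)\le\frac{16e\,\theta^2}{\ln P}\sum_{k=2}^P I(M_k;X_k).$$

*Proof.* Put $\Lambda=16e\theta^2/\ln P$. All information quantities below are under $\mathcal P_1$.

Consider one row. Let $S$ be one of its entries and let $T\in\{0,1\}^{P-1}$ be the others. We first show that every Markov chain $U-S-T$ satisfies
$$I(U;T)\le\Lambda\,I(U;S).\tag{5.1}$$
Let $\psi$ be the law of $P-1$ independent Bernoulli($p$) bits. Given $S=1$, the law of $T$ is $(1-\theta)\psi$ plus mass $\theta$ on the zero vector. Given $S=0$, it is $(1-\theta)\psi$ plus mass $\theta$ spread evenly over the unit vectors.

Since $(1-p)^{P-1}\ge1/e$, the unconditional law of $T$ gives the zero vector probability at least $1/(2e)$. It gives each unit vector probability at least $1/(2e(P-1))$. Write $\alpha=\Pr[S=1\mid U]$. Bounding divergence by $\chi^2$ yields
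$$I(U;T)\le4e\,\theta^2\,\mathsf E[(\alpha-p)^2].$$

On the other hand, $I(U;S)=\mathsf E[\mathrm{kl}(\alpha\|p)]$, where $\mathrm{kl}$ is the binary divergence. Its second derivative in the first argument, at a point $y$, is $1/(y(1-y))\ge1/y$. Taylor's formula with integral remainder gives
$$\mathrm{kl}(\alpha\|p)\ge(\alpha-p)^2\int_0^{1/2}\frac{1-z}{p+z}\,dz\ge\frac{(\alpha-p)^2}{2}\ln\Big(1+\frac P2\Big)\ge\frac{(\alpha-p)^2}{4}\ln P.$$
This proves (5.1).

Now fix a column $k$. Write $S_u$ for its entry in row $u$, and $T_u$ for the rest of that row. The rows are independent, so
$$I\big(M_k;(T_u)_u\big)=\sum_uI(M_k,T_{<u};T_u)\le\sum_uI(M_k,S_{<u};T_u)\le\Lambda\sum_uI(M_k,S_{<u};S_u)=\Lambda\,I(M_k;X_k).$$
The first inequality is data processing and the second is (5.1).

Finally, $\mathcal M_0$ is the product of the marginals of $\mathcal M_1$. Hence $\mathrm{KL}(\mathcal M_1\|\mathcal M_0)=\sum_{k\ge2}I(M_k;M_{<k})$. By data processing, each term is at most the information that $M_k$ has about the other columns, which we have just bounded. □

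**5.2. Reduction to the Decayed Sum.** Fix a decomposable function $w\,g(x)$. A *slot system* consists of timestamps $t_j$, positive integers $w_j$ and query times $c_j$, for $1\le j\le J$. We require $\max_l t_l\le c_j\le N$ and $g(c_j-t_j)>0$. Define
$$A_{jl}=\frac{w_l\,g(c_j-t_l)}{w_j\,g(c_j-t_j)}.$$

LEMMA 5.2. *For every $H\ge1$ there are constants $\epsilon_0,C_0>0$ with the following property. Suppose a slot system satisfies, for all $j$ and $l$,*
$$A_{jl}\le H,\qquad\frac1P\sum_{l<j}A_{jl}+\sum_{l>j}A_{jl}\le H.$$
*Suppose also that $\epsilon\le\epsilon_0$, $\delta\le1/8$ and $C_0\kappa\sum_jw_j\le N$. Then in every $P$-sensor protocol, one of sensors $2,\dots,P$ has worst-case message length $\Omega_H(\kappa J(\log P)/P)$, even if all observations have weight $1$.*

*Proof.* Put $\theta=16(H+2)\epsilon$, and choose $\epsilon_0$ so that $\theta\le1/2$. Put $K=\lfloor C_0\kappa\rfloor$. Each slot $l$ has $K$ *bundles*. A bundle consists of $w_l$ observations of weight $1$ and timestamp $t_l$, with identifiers of their own. There are enough identifiers by assumption. Sensor $k$ holds a subset of the bundles of slot $l$, described by a vector $X_{k,l}\in\{0,1\}^K$.

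For $1\le j\le J$ and $z\in\{0,1\}$, experiment $(j,z)$ fills the slots independently as follows.

- For $l<j$, all sensors receive the same vector of independent Bernoulli($1/P$) bits.
- For $l=j$, the sensors receive the columns of a matrix drawn from $\mathcal P_z$.
- For $l>j$, the sensors receive independent vectors of independent Bernoulli($1/P$) bits.

The input of any one sensor has the same law in every experiment.

Query at time $c_j$ and let $V'=V/(w_j\,g(c_j-t_j))$. This is a sum of independent variables in $[0,H]$, one for each bundle. Its mean $m_z$ is at most $(H+1)K$, so its variance is at most $H(H+1)K$. Also,
$$m_1-m_0=\theta(1-1/P)^PK\ge\theta K/4.$$
If $C_0$ is large enough, Bernstein's inequality gives $|V'-m_z|\le\theta K/32$ with probability at least $1-\delta$. In that event $V'\le(H+2)K$, so a correct estimate of $V'$ has error at most $\theta K/16$. Comparing the estimate with $(m_0+m_1)/2$ therefore identifies $z$, with error probability at most $2\delta$.

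Condition on $R$ and on the common slots $l<j$. Their joint law does not depend on $z$. By data processing, the average conditional divergence between the two laws of the messages is at least
$$\mathrm{kl}(1-2\delta\,\|\,2\delta)\ge\tfrac12\ln\frac{3}{8\delta}\ge\tfrac14\ln\frac1\delta.$$
Under this conditioning Lemma 5.1 applies, with the slots $l>j$ acting as private randomness. Hence
$$\sum_{k=2}^PI(M_k;X_{k,j}\mid X_{k,<j},R)\ge\frac{\ln P\,\ln(1/\delta)}{64e\,\theta^2}.$$

Each term depends only on the joint law of $R$ and one sensor's input, which is the same for all $j$. We may therefore sum over $j$ and apply the chain rule. The entropies of $M_2,\dots,M_P$ then add up to $\Omega_H(\kappa J\log P)$. □

THEOREM 5.3. *Let $N$ be sufficiently large, $\epsilon$ sufficiently small, $\delta\le1/8$ and $\kappa\le N^{1/4}$. The following bounds hold even for unit weights.*

*(a) For every integer $1\le b\le\frac14\log N$, every $2^b$-sensor protocol for $g(x)=(N/2-x)_+^{1/b}$ has worst-case message length $\Omega(b\kappa\log N)$. In particular, every mergeable sketch for $g$ needs this many bits.*

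*(b) For every fixed $\alpha>0$, every $2$-sensor protocol for $g(x)=(x+1)^{-\alpha}$ has worst-case message length $\Omega(\kappa\log N)$. Here the constants and thresholds depend on $\alpha$.*

*Part (b), and part (a) with $b=1$, also bound the memory of any one-pass algorithm on an asynchronous stream with duplicates.*

*Proof.* Let $W=N/2$.

(a) Take $P=2^b$. For each scale $1\le s\le\lfloor q/8\rfloor$ and each $1\le k\le P$, create a slot with
$$o=2^s(P+k),\qquad t=W-o,\qquad w=2^s,\qquad c=t+W-2^s.$$
Number the slots by increasing offset $o$. All offsets are at most $2N^{3/8}$, so the timestamps and query times are valid.

Let slot $j$ have scale $s$. Then
$$g(c_j-t_l)=(2^s+o_j-o_l)_+^{1/b}.$$
If $l>j$, then $o_l\ge o_j+2^s$, so $A_{jl}=0$. If $l\le j$ and slot $l$ has scale $s'$, then $2^s+o_j-o_l\le3P\,2^s$. This gives
$$A_{jl}\le2^{s'-s}(3P)^{1/b}\le6\cdot2^{s'-s}.$$
Each scale has $P$ slots, so the hypotheses of Lemma 5.2 hold with $H=12$. We have $\sum_jw_j\le2N^{3/8}$ and $J=P\lfloor q/8\rfloor$. The lemma gives $\Omega(b\kappa\log N)$.

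(b) Take $P=2$ and $J=\lfloor q/(4+4\alpha)\rfloor$, with
$$t_j=W-2^j,\qquad c_j=W+2^j,\qquad w_j=\lceil2^{\alpha j/2}\rceil.$$
Then
$$A_{jl}=\frac{w_l}{w_j}\left(\frac{2^{j+1}+1}{2^j+2^l+1}\right)^{\alpha}\le2\cdot3^\alpha\,2^{-\alpha|l-j|/2}.$$
The sum of these bounds over $l$ is at most a constant depending only on $\alpha$. Also $\sum_jw_j\le qN^{1/8}$. Lemma 5.2 gives $\Omega(\kappa\log N)$.

For the last claim, note that Lemma 5.2 does not restrict the message of sensor $1$. When $P=2$, let sensor $2$ run the one-pass algorithm and send its memory. Let sensor $1$ send its whole input, on which the base station continues the run. □

The function in part (a) has sharpness at most $b$, and the sharpness classes grow with $b$. Together with Theorem 4.4, this gives the following.

COROLLARY 5.4. *Under the assumptions of Theorem 5.3, for every $1\le b\le\log N$, the smallest mergeable sketch that estimates the decayed sum for all decomposable functions of sharpness at most $b$ has $\Theta(b\kappa\log N)$ bits.*

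## 6. Concluding Remarks.

For the decayed sum, the second logarithm in the size of earlier duplicate-insensitive sketches is governed by the sharpness of the decay function. It disappears for all convex decomposable functions at once. It grows to $\Theta(b)$ for a function that vanishes like a $b$th root.

Rounding a decay function to integers can destroy this advantage. The function $w/(x+1)$ has sharpness $1$. Its integral version $\lfloor w/(x+1)\rfloor$, used in the experiments of [10], ends in a long plateau followed by a drop to zero, and so has sharpness at least $\log w-O(1)$.

We have not optimized the update time, which is larger than in [10]. Our bounds are tight for each sharpness class and for the functions of Theorem 5.3, but not for every individual function; exponential decay is cheaper. Determining the optimal size for each individual decay function remains open.
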